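# A DIRECT PROOF OF THE SECOND-ORDER CHARACTERIZATION OF TILT STABILITY IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mordukhovich and Nghia characterized tilt-stable local minimizers, with a prescribed modulus, by uniform positive-definiteness of the combined second-order subdifferential. Their theorem concerns lower semicontinuous functions on Hilbert spaces that are prox-regular and subdifferentially continuous at the reference point for the zero subgradient. We give a short proof of the whole theorem, including the exact bound formula and the pointbased necessary condition. Sufficiency is obtained by minimizing a penalized linearization error over the graph of the subdifferential, and necessity by integrating along two line segments. Beyond elementary convex analysis, the only result used is Stegall's minimization principle.

## 1 Introduction

A local minimizer is *tilt-stable* if it moves in a single-valued and Lipschitzian way under small linear perturbations of the objective. Poliquin and Rockafellar [15] introduced this notion. For prox-regular and subdifferentially continuous functions on $\mathbb R^n$, they characterized it by positive-definiteness of the generalized Hessian. The main theorem of Mordukhovich and Nghia [11, Theorem 4.3] is a quantitative characterization for the same class of functions on Hilbert spaces; see [12] for the finite-dimensional version.

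The proof in [11] has several layers. It uses the equivalence of second-order growth with strong metric regularity of the subdifferential, maximal monotone extensions and Minty's theorem, a coderivative criterion for metric regularity, and properties of Moreau envelopes from [1]. Other routes were found later. Drusvyatskiy, Mordukhovich and Nghia [6] simplified the approach through quantitative relations between growth and metric regularity. Mordukhovich and Nghia [13, Theorem 3.4] characterized local strong maximal monotonicity by the regular coderivative; to apply this to tilt stability, one must still pass from monotonicity to function values. Khanh, Mordukhovich and Phat [10] proceeded through variational convexity and Moreau envelopes. See [9] for infinite-dimensional results in this direction, and [7, 8] for related criteria without subdifferential continuity.

The sufficiency proofs known to us first establish regularity of an auxiliary object, such as a local inverse of the shifted subdifferential or a Moreau envelope. They then transfer that information back to the function $f$. Our aim is to avoid both stages. We fix a point $x$ and consider the linearization error, or Bregman distance,
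$$f(x)-f(u)-\langle v,x-u\rangle$$
as a function of $(u,v)\in\operatorname{gph}\partial f$. Along this graph its gradient is $(0,u-x)$. We add a penalty that pulls $u$ toward $x$. A minimizer with negative value then produces a direction of negative curvature, which the second-order condition forbids. This gives the growth inequality, with its exact constant, from one minimization.

Section 2 contains the definitions and the minimization principle. Section 3 carries out the argument just described. Section 4 proves the theorem and identifies the steps taken from earlier work.

Throughout, $X$ is a real Hilbert space identified with its dual, and $X\times X$ has the product Hilbert norm. The closed ball with center $x$ and radius $\gamma$ is $\mathbb B_\gamma(x)$, and $\mathbb B_\gamma:=\mathbb B_\gamma(0)$.

## 2 Basic Definitions and Preliminaries

Let $f\colon X\to(-\infty,\infty]$ be proper and lower semicontinuous (l.s.c.), and let $f(u)<\infty$. The *regular subdifferential* $\widehat\partial f(u)$ consists of all $v$ such that
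$$f(x)\ge f(u)+\langle v,x-u\rangle-o(\|x-u\|)\quad\text{as }x\to u.$$
The *limiting subdifferential* $\partial f(u)$ consists of the weak limits of sequences $v_k\in\widehat\partial f(u_k)$ with $u_k\to u$ and $f(u_k)\to f(u)$. In particular, $v\in\partial f(u)$ whenever $u$ is a local minimizer of $f-\langle v,\cdot\rangle$.

**Definition 2.1 (tilt stability).** *A point $\bar x\in\operatorname{dom}f$ is a* tilt-stable local minimizer *of $f$ with modulus $\kappa>0$ if, for some $\gamma>0$, the mapping*
$$M_\gamma(v):=\operatorname{argmin}\{f(x)-\langle v,x\rangle\mid x\in\mathbb B_\gamma(\bar x)\}$$
*is single-valued and $\kappa$-Lipschitz near $v=0$, and $M_\gamma(0)=\bar x$.*

We write $\operatorname{lip}M_\gamma(0)$ for the infimum of the Lipschitz constants of $M_\gamma$ on neighborhoods of $0$. This number is denoted by $\operatorname{lip}M_\gamma(\bar x)$ in [11].

**Definition 2.2 (second-order subdifferentials).** *Let $(u,v)\in\operatorname{gph}\partial f$ and $w\in X$. The* combined second-order subdifferential *$\breve\partial^2f(u,v)(w)$ is the set of all $w^*$ such that*
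$$\langle w^*,u'-u\rangle-\langle w,v'-v\rangle\le o(\|u'-u\|+\|v'-v\|)\tag{2.1}$$
*as $(u',v')\to(u,v)$ in $\operatorname{gph}\partial f$. The* mixed second-order subdifferential *$\partial^2_Mf(u,v)(w)$ is the set of weak limits of sequences $w_k^*\in\breve\partial^2f(u_k,v_k)(w_k)$ with $(u_k,v_k,w_k)\to(u,v,w)$ in norm.*

Suppose that $0\in\partial f(\bar x)$. The function $f$ is *prox-regular* at $\bar x$ for $0$ [14] if there are $r,\varepsilon>0$ such that
$$f(x)\ge f(u)+\langle v,x-u\rangle-\tfrac r2\|x-u\|^2$$
whenever $x,u\in\mathbb B_\varepsilon(\bar x)$, $v\in\partial f(u)\cap\mathbb B_\varepsilon$ and $|f(u)-f(\bar x)|\le\varepsilon$. It is *subdifferentially continuous* at $\bar x$ for $0$ if $f(u)\to f(\bar x)$ as $(u,v)\to(\bar x,0)$ in $\operatorname{gph}\partial f$. When both properties hold, the restriction on $f(u)$ can be dropped after decreasing $\varepsilon$.

We translate so that $\bar x=0$ and $f(0)=0$, and put
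$$G_\delta:=\operatorname{gph}\partial f\cap(\mathbb B_\delta\times\mathbb B_\delta).$$
Our **standing assumptions** are thus that $f$ is l.s.c., $f(0)=0$, $0\in\partial f(0)$, and, for some $r,\varepsilon>0$,
$$f(x)\ge f(u)+\langle v,x-u\rangle-\tfrac r2\|x-u\|^2\quad\text{for all }x\in\mathbb B_\varepsilon,\ (u,v)\in G_\varepsilon.\tag{2.2}$$
Inequality (2.2) remains true when $\varepsilon$ is decreased.

The following classical result replaces compactness; see [16] and [4, Section 1.4].

**Lemma 2.3 (Stegall's minimization principle).** *Let $C$ be a bounded closed subset of a Hilbert space, and let $\Phi\colon C\to(-\infty,\infty]$ be proper, l.s.c. and bounded below. Then there are vectors $p$ of arbitrarily small norm for which $\Phi-\langle p,\cdot\rangle$ attains its minimum on $C$.*

## 3 From Second-Order Subdifferentials to Second-Order Growth

We start with the positive-semidefinite case. The general case will follow by subtracting a quadratic.

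**Theorem 3.1 (subgradient inequality from positive-semidefiniteness).** *In addition to the standing assumptions, suppose that*
$$\langle w^*,w\rangle\ge0\quad\text{whenever }w^*\in\breve\partial^2f(u,v)(w),\ (u,v)\in G_\varepsilon.\tag{3.1}$$
*Then, with $\gamma:=\varepsilon/(8+12r)$, we have*
$$f(x)\ge f(u)+\langle v,x-u\rangle\quad\text{for all }x\in\mathbb B_\gamma,\ (u,v)\in G_\gamma.$$

**Proof.** The bounded set $G:=G_{\varepsilon/2}$ is closed. Indeed, by lower semicontinuity, inequality (2.2) passes to any limit $(u,v)$ of points of $G$. Since $\|u\|<\varepsilon$, it then gives $v\in\widehat\partial f(u)\subset\partial f(u)$.

Fix $x\in\mathbb B_\gamma$ with $f(x)<\infty$, and define
$$\Delta(u,v):=f(x)-f(u)-\langle v,x-u\rangle\quad\text{on }G.$$
For $z=(u,v)$ and $z'=(u',v')$ in $G$, two applications of (2.2) show that $R:=f(u')-f(u)-\langle v,u'-u\rangle$ satisfies
$$-\tfrac r2\|u'-u\|^2\le R\le\langle v'-v,u'-u\rangle+\tfrac r2\|u'-u\|^2.$$
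Consequently,
$$\Delta(z')-\Delta(z)=\langle u'-x,v'-v\rangle-R=\langle u-x,v'-v\rangle+O(\|z'-z\|^2).\tag{3.2}$$

Suppose, contrary to the assertion, that $\Delta(u_0,v_0)<0$ for some $(u_0,v_0)\in G_\gamma$. Define on $G$ the function
$$\Phi(u,v):=\Delta(u,v)+\frac1{8r}\|v-v_0\|^2+\frac r2\|u-x\|^2\Big(\frac{\|u-x\|}{3\gamma}\Big)^n.$$
Since $\|u_0-x\|\le2\gamma$, we can fix $n\in\mathbb N$ so large that $\Phi(u_0,v_0)<0$. The function $\Phi$ is continuous by (3.2), and (2.2) yields
$$\Phi(u,v)\ge\frac1{8r}\|v-v_0\|^2-\frac r2\|u-x\|^2\Big[1-\Big(\frac{\|u-x\|}{3\gamma}\Big)^n\Big].$$
Hence $m:=\inf_G\Phi$ is finite and negative. The same estimate shows that every $(u,v)\in G$ with $\Phi(u,v)\le m/2$ satisfies
$$\sqrt{-m/r}\le\|u-x\|<3\gamma\qquad\text{and}\qquad\|v-v_0\|<2r\|u-x\|.\tag{3.3}$$
In particular, $\|u\|<4\gamma<\varepsilon/2$ and $\|v\|<(1+6r)\gamma<\varepsilon/2$. Thus $G$ coincides with $\operatorname{gph}\partial f$ near every such point.

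Lemma 2.3 provides $(p_k,q_k)\to(0,0)$ and minimizers $(u_k,v_k)$ of $\Phi(u,v)-\langle p_k,u\rangle-\langle q_k,v\rangle$ on $G$. As $G$ is bounded, $\Phi(u_k,v_k)\to m$, so we may assume that $\Phi(u_k,v_k)\le m/2$ for all $k$. Put
$$a_k:=u_k-x,\qquad b_k:=\frac{v_k-v_0}{4r},\qquad t_k:=\frac{r(n+2)}2\Big(\frac{\|a_k\|}{3\gamma}\Big)^n.$$
By (3.3), we have $\|b_k\|\le\frac12\|a_k\|$, and both $\|a_k\|$ and $t_k$ are bounded and bounded away from zero.

By (3.2), the gradient of $\Phi$ along $G$ at $(u_k,v_k)$ is $(t_ka_k,\ a_k+b_k)$. Minimality therefore gives
$$\langle p_k-t_ka_k,\,u-u_k\rangle-\langle a_k+b_k-q_k,\,v-v_k\rangle\le o(\|u-u_k\|+\|v-v_k\|)$$
as $(u,v)\to(u_k,v_k)$ in $\operatorname{gph}\partial f$. By (2.1), this means that
$$p_k-t_ka_k\in\breve\partial^2f(u_k,v_k)(a_k+b_k-q_k).$$
Now (3.1) implies
$$0\le\langle p_k-t_ka_k,\,a_k+b_k-q_k\rangle\le-\tfrac12t_k\|a_k\|^2+o(1)\quad\text{as }k\to\infty,$$
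which is impossible. △

**Corollary 3.2 (second-order growth).** *In addition to the standing assumptions, suppose that for some $\kappa,\eta>0$ we have*
$$\langle w^*,w\rangle\ge\frac1\kappa\|w\|^2\quad\text{whenever }w^*\in\breve\partial^2f(u,v)(w),\ (u,v)\in G_\eta.\tag{3.4}$$
*Then there is $\gamma>0$ such that*
$$f(x)\ge f(u)+\langle v,x-u\rangle+\frac1{2\kappa}\|x-u\|^2\quad\text{for all }x\in\mathbb B_\gamma,\ (u,v)\in G_\gamma.\tag{3.5}$$

**Proof.** Let $\mu:=1/\kappa$ and $\tilde f:=f-\frac\mu2\|\cdot\|^2$. By the definitions, the linear isomorphism $(u,v)\mapsto(u,v-\mu u)$ maps $\operatorname{gph}\partial f$ onto $\operatorname{gph}\partial\tilde f$. Substitution in (2.1) gives
$$\breve\partial^2\tilde f(u,v-\mu u)(w)=\breve\partial^2f(u,v)(w)-\mu w,$$
and expanding the squares gives
$$\tilde f(x)-\tilde f(u)-\langle v-\mu u,x-u\rangle=f(x)-f(u)-\langle v,x-u\rangle-\tfrac\mu2\|x-u\|^2.$$
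Thus $\tilde f$ satisfies (3.1) and (2.2), with $r+\mu$ in place of $r$ and a smaller $\varepsilon$. By the last identity, the conclusion of Theorem 3.1 for $\tilde f$ is (3.5), after decreasing $\gamma$. △

## 4 Second-Order Characterization of Tilt Stability

The passage from growth to tilt stability is familiar; cf. [2, 5, 11]. We include it because the existence of minimizers needs an argument in infinite dimensions.

**Proposition 4.1 (tilt stability from growth).** *Under the standing assumptions, condition (3.5) implies that $0$ is a tilt-stable local minimizer of $f$ with modulus $\kappa$.*

**Proof.** Taking $(u,v)=(0,0)$ in (3.5) gives $f(x)\ge\|x\|^2/(2\kappa)$ on $\mathbb B_\gamma$. In particular, $M_\gamma(0)=\{0\}$. Let $V$ be the open ball about $0$ of radius $\min\{\gamma,\gamma/(2\kappa)\}$. If $v\in V$ and $u\in M_\gamma(v)$, then
$$\|u\|^2/(2\kappa)\le f(u)\le\langle v,u\rangle.$$
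Hence $\|u\|<\gamma$, and so $(u,v)\in G_\gamma$. Adding the inequalities (3.5) for two such pairs gives $\|u-u'\|^2\le\kappa\langle v-v',u-u'\rangle$. Therefore
$$\|u-u'\|\le\kappa\|v-v'\|\quad\text{whenever }v,v'\in V,\ u\in M_\gamma(v),\ u'\in M_\gamma(v').\tag{4.1}$$

It remains to see that $M_\gamma(v)\ne\emptyset$ for $v\in V$. Lemma 2.3, applied to $f-\langle v,\cdot\rangle$ on $\mathbb B_\gamma$, gives $v_k\to v$ and $u_k\in M_\gamma(v_k)$. The sequence $(u_k)$ is Cauchy by (4.1), and its limit belongs to $M_\gamma(v)$ by lower semicontinuity. △

The next proposition closes the cycle of implications.

**Proposition 4.2 (positive-definiteness from tilt stability).** *Under the standing assumptions, let $0$ be a tilt-stable local minimizer of $f$ with modulus $\kappa$. Then (3.4) holds for some $\eta>0$.*

**Proof.** Let $M:=M_\gamma$ be as in Definition 2.1. Choose an open ball $V$ about $0$ on which $M$ is single-valued and $\kappa$-Lipschitz, and so small that $\|M(y)\|<\min\{\gamma,\varepsilon\}$ and $\|y\|<\varepsilon$ for $y\in V$. Then $(M(y),y)\in G_\varepsilon$ for all $y\in V$. The function
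$$g(y):=\sup\{\langle y,x\rangle-f(x)\mid x\in\mathbb B_\gamma\}$$
is convex and $\gamma$-Lipschitz on $X$, with $g\ge0=g(0)$. For $y,y'\in V$ its definition gives
$$\langle M(y),y'-y\rangle\le g(y')-g(y)\le\langle M(y'),y'-y\rangle,$$
so $\nabla g=M$ on $V$. Choose $\eta\in(0,\varepsilon]$ with $\mathbb B_{2(1+2r)\eta}\subset V$, and fix $(u,v)\in G_\eta$.

We claim that $u=M(v)$. Put $z:=v+2ru$, and let $y$ minimize the continuous, convex and coercive function $2rg+\frac12\|\cdot-z\|^2$ on $X$. Comparison with the point $0$ gives $\|y-z\|\le\|z\|$, whence $y\in V$. Stationarity reads $y-v=-2r(M(y)-u)$. Adding the inequalities (2.2) for $(u,v)$ and $(M(y),y)$, we obtain
$$-r\|M(y)-u\|^2\le\langle y-v,M(y)-u\rangle=-2r\|M(y)-u\|^2.$$
Thus $M(y)=u$ and $y=v$, as claimed.

Now let $w^*\in\breve\partial^2f(u,v)(w)$, and set
$$\psi(h):=g(v+h)-g(v)-\langle u,h\rangle.$$
For small $h$ we have $\nabla\psi(h)=M(v+h)-u$, so $\|\nabla\psi(h)\|\le\kappa\|h\|$. Together with the convexity of $g$, and with (2.1) applied to $(u',v')=(M(v+h),v+h)$, this gives
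$$0\le\psi(h)\le\tfrac\kappa2\|h\|^2\qquad\text{and}\qquad\langle w^*,\nabla\psi(h)\rangle\le\langle w,h\rangle+o(\|h\|).$$
For small $s>0$, move from $0$ to $h_s:=-sw/\kappa$ and then to $h_s+sw^*$. Using the first estimate at the endpoints and the second along the last segment, we get
$$\begin{aligned}
0\le\psi(h_s+sw^*)&=\psi(h_s)+\int_0^s\langle w^*,\nabla\psi(h_s+\tau w^*)\rangle\,d\tau\\
&\le\frac{s^2}{2\kappa}\|w\|^2+\int_0^s\langle w,h_s+\tau w^*\rangle\,d\tau+o(s^2)\\
&=\frac{s^2}2\Big(\langle w^*,w\rangle-\frac1\kappa\|w\|^2\Big)+o(s^2).
\end{aligned}$$
Dividing by $s^2$ and letting $s\downarrow0$ proves (3.4). △

We can now prove [11, Theorem 4.3] in full.

**Theorem 4.3 (Mordukhovich–Nghia characterization of tilt stability).** *Let $X$ be a Hilbert space, and let $f\colon X\to(-\infty,\infty]$ be l.s.c. with $0\in\partial f(\bar x)$. Suppose that $f$ is prox-regular and subdifferentially continuous at $\bar x$ for $0$. For every $\kappa>0$ the following are equivalent:*

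**(i)** *$\bar x$ is a tilt-stable local minimizer of $f$ with modulus $\kappa$.*

**(ii)** *There is $\eta>0$ such that*
$$\langle w^*,w\rangle\ge\frac1\kappa\|w\|^2\quad\text{whenever }w^*\in\breve\partial^2f(u,v)(w),\ (u,v)\in\operatorname{gph}\partial f\cap\mathbb B_\eta(\bar x,0).$$

*If these conditions hold, then for all sufficiently small $\gamma>0$, with the convention $0/0=0$,*
$$\operatorname{lip}M_\gamma(0)=\inf_{\eta>0}\sup\Big\{\frac{\|w\|^2}{\langle w^*,w\rangle}\ \Big|\ w^*\in\breve\partial^2f(u,v)(w),\ (u,v)\in\operatorname{gph}\partial f\cap\mathbb B_\eta(\bar x,0)\Big\},\tag{4.2}$$
*and moreover*
$$\langle w^*,w\rangle\ge\frac1\kappa\|w\|^2\quad\text{whenever }w^*\in\partial^2_Mf(\bar x,0)(w).\tag{4.3}$$

**Proof.** After translation the standing assumptions hold, and (ii) is equivalent to the validity of (3.4) for some $\eta>0$. Corollary 3.2 and Proposition 4.1 give (ii)$\Rightarrow$(i). Proposition 4.2 gives (i)$\Rightarrow$(ii).

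To verify (4.2), let $\gamma_0$ be any radius admissible in Definition 2.1, and let $0<\gamma\le\gamma_0$. For small $v$, the unique minimizer $M_{\gamma_0}(v)$ lies in $\mathbb B_\gamma(\bar x)$. Hence $M_\gamma=M_{\gamma_0}$ near $0$. In particular, any two admissible radii define the same mapping near $0$, and $\operatorname{lip}M_\gamma(0)$ is the infimum of all moduli $\kappa'$ for which (i) holds.

The supremum in (4.2) is nondecreasing in $\eta$, so only small $\eta$ matter. For these, (ii) shows that the denominators are positive when $w\neq0$. The supremum is then at most $\kappa'$ exactly when the inequality in (ii) holds with $\kappa'$ and $\eta$. Thus the right-hand side of (4.2) is the infimum of all $\kappa'$ for which (ii) holds. The equivalence of (i) and (ii) now proves (4.2).

Finally, (4.3) follows from (ii) and Definition 2.2, because $\langle w_k^*,w_k\rangle\to\langle w^*,w\rangle$ when $w_k^*\to w^*$ weakly and $w_k\to w$ in norm. △

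**Remark 4.4 (relation to earlier proofs).**

**(i)** The statements proved above are not new in substance. In particular, Theorem 3.1 corresponds to the sufficiency part of the second-order characterizations of variational convexity in [8, 9, 10]. Penalization followed by a variational principle is also a standard technique [3, 4]. What we believe to be new is its application to the linearization error on $\operatorname{gph}\partial f$, with the penalty used in $\Phi$, and the two-segment estimate in Proposition 4.2.

**(ii)** Quadratic shifts and the conjugate function $g$ are used in [11]. The identification $u=M(v)$ in Proposition 4.2 is Minty's resolvent argument, which serves the same purpose in [15, Lemma 3.1]. Here it needs only the minimization of one convex function. Testing (2.1) along the graph of the inverse mapping appears in [13, Theorem 3.4], where it relies on strong monotonicity. The two-segment estimate makes it unnecessary to establish that property first.

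**(iii)** In Theorem 3.1, the single penalization does the work otherwise done by metric regularity criteria, local maximal monotonicity or Moreau envelopes, and it loses nothing in the modulus. When $X=\mathbb R^n$, Lemma 2.3 can be replaced by the Weierstrass theorem, and one may take $p_k=q_k=0$.
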